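# The Price of the Markov Order in Distributed Batch Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much regret batch *Bayesian optimization* (BO) pays for splitting its acquisition function into local payoffs. The *distributed batch Gaussian process upper confidence bound* (DB-GP-UCB) algorithm of Daxberger & Low (2017) makes such a split among $N$ agents through a Markov approximation of order $B$. Its regret bound exceeds the sequential one by a factor $e^{2C}\sqrt N$, where $C$ bounds the information in a batch. We construct a conservative approximation on the same constraint graph that removes this factor. For $T$ batches of size $Q$ and any kernel on a finite domain, our algorithm has cumulative regret
$$O\Big(\sqrt{\beta_T}\,\Big(\sigma\sqrt{TQd_T}+Q+\frac{N\gamma_T}{B+1}\Big)\Big)$$
with high probability. Here $\sigma^2$ is the noise variance, $\beta_T$ is logarithmic, $\gamma_T$ is the maximum information gain, and $d_T\le2\gamma_T$ is the effective dimension. The leading term improves even on the standard bound for sequential GP-UCB. The algorithm needs neither initialization nor elimination, and its running time is polynomial rather than exponential in $B$. For a second tuning, stated in terms of $\gamma_T$ alone, we show that each of the three terms is tight up to a universal constant.

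## 1. Introduction

BO maximizes an expensive, noisy function by maintaining a *Gaussian process* (GP) belief about it. With $TQ$ evaluations made one after another, GP-UCB incurs cumulative regret $O(\sqrt{\beta_TTQ\gamma_T})$ (Srinivas et al., 2010). A batch algorithm spends the same budget in $T$ iterations of $Q$ parallel evaluations, and aims to lose as little as possible against this benchmark.

Existing guarantees fall into two groups. The first concerns acquisition rules of the UCB or sampling type.

- The bounds of Desautels et al. (2014), Kandasamy et al. (2018), and Sugiura et al. (2026) carry a factor that grows with $Q$. The usual remedy is an initial phase of uncertainty sampling.
- Contal et al. (2013) state bounds without this factor, but Takeno & Iwazaki (2026) question a step in their proof for the full cumulative regret.
- Takeno & Iwazaki (2026) show that batch Thompson sampling pays only an additive term, of order $Q$ times an information gain. Chan et al. (2021) obtain a related result for linear bandits.

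The second group eliminates inputs in phases (Li & Scarlett, 2022) and attains $\widetilde O(\sqrt{TQ\gamma_T}+Q)$ (Vakili et al., 2023). This bound and that of Takeno & Iwazaki are proved for functions of bounded reproducing kernel norm.

Daxberger & Low (2017) take a different route. They optimize the batch jointly by casting it as a *distributed constraint optimization problem* (DCOP) in which every payoff involves only a short window of the batch. Their Theorem 1 pays for this locality multiplicatively, and its bound does not improve as the window grows. It therefore leaves open what locality really costs and how large the Markov order should be.

To answer these questions, this paper presents a *conservative* DB-GP-UCB (CDB-GP-UCB) algorithm with the same agents and windows (Section 3). Its approximation never overstates the information gain of a batch. Moreover, any approximate local optimum of its DCOP controls the posterior variance left by the *whole* batch. As a result, the Markov order enters the regret only through an additive term. Once a window holds $\min\{Q,\gamma_T\}$ inputs, the regret is $O(\sqrt{\beta_T}(\sqrt{TQd_T}+Q))$ at any fixed noise level. This is sharper in form than all the bounds above, and no algorithm can improve its order in general. We also prove that the additive term is unavoidable for a class of local objectives that includes every tuning of DB-GP-UCB (Section 4).

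## 2. Problem Statement, Background, and Notations

Let $f$ be a sample of a zero-mean GP on a finite domain $\mathcal D$, with a nonzero kernel satisfying $k_{xx}\le1$. In iteration $t$, an algorithm fills $Q$ *slots* with a batch $X_t=(x_{t1},\dots,x_{tQ})\in\mathcal D^Q$. It then observes each $f(x_{ti})$ with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. Inputs may repeat, as they can in the DCOP of DB-GP-UCB.

**Regret.** Let $x^*$ maximize $f$ and put $r_x\triangleq f(x^*)-f(x)$. The batch and full cumulative regrets are
$$R_T\triangleq\sum_{t=1}^T\min_i r_{x_{ti}},\qquad R'_T\triangleq\sum_{t=1}^T\sum_{i=1}^Qr_{x_{ti}} .$$
Since $R_T\le R'_T/Q$, we state upper bounds only for $R'_T$.

**Gaussian Processes.** Write $\mu_t(x)$ and $s_t^2(x)$ for the posterior mean and variance after $t$ iterations. Within iteration $t$, $\Sigma_S$ denotes the current posterior covariance matrix of the inputs in a set $S$ of slots. For $\delta\in(0,1)$, let $\beta_t\triangleq2\log(|\mathcal D|(t+1)^2\pi^2/(6\delta))$. The Gaussian tail bound and a union bound (Srinivas et al., 2010) show that, with probability at least $1-\delta$,
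$$|f(x)-\mu_t(x)|\le\sqrt{\beta_t}\,s_t(x)\quad\text{for all }x\in\mathcal D,\ t\ge0. \tag{1}$$

The information gain of batch $t$ is $\mathbb I_t\triangleq\frac12\log|I+\sigma^{-2}\Sigma_{\{1,\dots,Q\}}|$. With $K$ ranging over the kernel matrices of $TQ$ inputs, define
$$\gamma_T\triangleq\max_K\tfrac12\log|I+\sigma^{-2}K|,\qquad d_T\triangleq\max_K\operatorname{tr}\big(K(K+\sigma^2I)^{-1}\big).$$
Then $\sum_{t\le T}\mathbb I_t\le\gamma_T$ and $d_T\le2\gamma_T$. The effective dimension $d_T$ never exceeds the rank of the kernel, whereas $\gamma_T$ grows without bound. Janz et al. (2026) study the rates of both quantities.

**DB-GP-UCB.** The slots are divided into $N$ consecutive blocks of size $q\triangleq Q/N$, one per agent. For a Markov order $B\in\{0,\dots,N-1\}$, the *window* $W_n$ consists of the slots in blocks $n,\dots,\min(n+B,N)$. Put
$$\omega\triangleq(B+1)q,\qquad M\triangleq N/(B+1)=Q/\omega ,$$
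so that $\omega$ is the largest window size. Let $\mathbb I_{tn}$ be the information gain of block $n$ given the past and the noisy outputs of the rest of $W_n$. DB-GP-UCB maximizes
$$\sum_{i=1}^Q\mu_{t-1}(x_i)+\sum_{n=1}^N\sqrt{\alpha_t\mathbb I_{tn}} \tag{2}$$
by message passing, in time exponential in $\omega$. Theorem 1 of Daxberger & Low (2017) states that, with probability at least $1-\delta$,
$$R'_T\le2\sqrt{T\alpha_TN(\gamma_T+\bar\nu_T)},\qquad \alpha_t=\frac{4Qe^{2C}\log(|\mathcal D|t^2\pi^2/(6\delta))}{\log(1+\sigma^{-2})}. \tag{3}$$
Here $C$ bounds the information that a batch gives about any single $f(x)$, and $\bar\nu_T\le(e^{2C}-1)\gamma_T$ bounds the approximation error. If some $k_{xx}=1$, a constant $C$ that is valid for all batches has $e^{2C}\ge1+Q/\sigma^2$. Initialization can reduce $C$, but it leaves the factor $\sqrt N$.

## 3. Conservative Distributed Batch GP-UCB (CDB-GP-UCB)

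In (2), agents that share no window can each claim credit for the same information. We remove this double counting without adding any constraint between them.

**Conservative Markov Approximation.** We let each window stand in for the whole batch. Its information gain is computed at the noise variance $\kappa\triangleq2\sigma^2/M$, as though its inputs were replicated about $M$ times. The windows are then averaged:
$$\check{\mathbb I}(X)\triangleq\frac1{2N}\sum_{n=1}^N\log|I+\kappa^{-1}\Sigma_{W_n}|,\qquad\check{\mathbb I}_t\triangleq\check{\mathbb I}(X_t).$$
The factor 2 in $\kappa$ compensates for the short windows at the end of the chain.

**Proposition 1.** *For every batch, $\check{\mathbb I}_t\le\mathbb I_t$.*

The proof (Appendix A) uses the concavity of the log-determinant. Hence $\sum_{t\le T}\check{\mathbb I}_t\le\gamma_T$, and no counterpart of $\bar\nu_T$ arises.

**DCOP Formulation.** For a weight $\lambda_t>0$, define
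$$F_t(X)\triangleq\sum_{n=1}^Nw_n,\qquad w_n\triangleq\sum_{i\in\text{block }n}\mu_{t-1}(x_i)+\frac{\lambda_t}{2N}\log|I+\kappa^{-1}\Sigma_{W_n}|. \tag{4}$$
The payoff $w_n$ depends only on $W_n$, so (2) and (4) have the same constraint graph.

Let $X^{i\to z}$ be $X$ with slot $i$ changed to $z$. We call $X$ *stable* if
$$G_t(X)\triangleq\sum_{i=1}^Q\max_{z\in\mathcal D}\big(F_t(X^{i\to z})-F_t(X)\big)\le\lambda_t\check{\mathbb I}(X)+\frac{Q\sigma^2}{\lambda_t}.$$
In each iteration, CDB-GP-UCB evaluates an arbitrary stable batch.

Exact maximizers of (4) are stable, but the following local search is cheaper. Start with every slot at a maximizer of $\mu_{t-1}$, and group the slots by their index modulo $\omega$. While the batch is not stable, take the group that contributes most to $G_t$ and move all its slots to their best replacements simultaneously.

**Proposition 2.** *The local search stops within $1+2\omega\log(1+\omega\lambda_t^2/\sigma^4)$ rounds. Given the posterior, a round takes $O(Q(B+1)\omega^2(\omega+|\mathcal D|))$ operations in total.*

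For the weights used below, the time is linear in $Q$ up to a logarithm and polynomial in $\omega$. Besides the shared posterior, which DB-GP-UCB also needs, each round uses only $\omega+1$ sums over the agents.

The next result is the reason why stability suffices:

**Proposition 3.** *If $X_t$ is stable, then for every $z\in\mathcal D$,*
$$Q\mu_{t-1}(z)+\frac{\lambda_t\omega}4\log\Big(1+\frac{s_t^2(z)}\kappa\Big)\le\sum_{i=1}^Q\mu_{t-1}(x_{ti})+2\lambda_t\check{\mathbb I}_t+\frac{Q\sigma^2}{\lambda_t}. \tag{5}$$

Both propositions are proved in Appendix B. The variance $s_t^2(z)$ in (5) is conditioned on all $Q$ new inputs, although no payoff involves more than $\omega$ of them.

*Remark 1.* The exchange argument behind Propositions 2 and 3 comes from the analysis of submodular local search (Fisher et al., 1978). Calandriello et al. (2022) use replicated inputs to speed up GP optimization. Foster et al. (2020) trade estimated reward against a log-determinant in contextual bandits.

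**Regret Bounds.** Let $L\triangleq\log(1+\max\{1,\kappa^{-1/2}\})$, so that $L\ge\log2$. Our main result covers every configuration $[N,B]$:

**Theorem 1.** *Let $\delta\in(0,1)$. Under either tuning below, CDB-GP-UCB satisfies the stated bound with probability at least $1-\delta$.*

*(a) Let $\bar\gamma_t\ge\gamma_t$ be such that $\bar\gamma_t$ and $t/\bar\gamma_t$ are nondecreasing, and set*
$$\lambda_t=\sqrt{\beta_t}\,\big(12M/L+5\sigma\sqrt{tQ/\bar\gamma_t}\big).$$
*Then, for all $T$ simultaneously,*
$$R'_T\le\sqrt{\beta_T}\,\Big(42\,\sigma\sqrt{TQ\bar\gamma_T}+4Q+\frac{48\,N\gamma_T}{(B+1)L}\Big).$$

*(b) Fix $T$ and $\bar d\ge d_T$. Call iteration $t$ settled if $\kappa\ge1$ or $\check{\mathbb I}_t\le\omega/40$. Let $j_t$ be one plus the number of settled iterations before $t$, and set*
$$\lambda_t=\sqrt{\beta_T}\,\big(20M+2\sigma\sqrt{j_tQ/\bar d}\,\big).$$
*Then*
$$R'_T\le\sqrt{\beta_T}\,\Big(104\,\sigma\sqrt{TQ\bar d}+8Q+\frac{154\,N\gamma_T}{B+1}\Big).$$

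The choice $\bar\gamma_t=\gamma_t$ is allowed in (a). Indeed, by submodularity, one of any $t+1$ batches can be removed while keeping a fraction $t/(t+1)$ of their information gain.

The proof (Appendix C) tracks the largest excess of an input's confidence width over half its regret, and shows that (5) contracts this excess in every iteration. Bounding estimation errors by regrets in this way is in the spirit of Simchi-Levi & Xu (2022). Part (b) also uses the fact that the bonus in (5) is locally proportional to the variance, as is the finite-armed bonus of Simchi-Levi et al. (2022).

In comparison with (3), $C$ and $\bar\nu_T$ have disappeared, and $N$ has left the leading term. The remaining cost decreases with the Markov order and is eventually absorbed:

**Corollary 1.** *Fix $\sigma$. If $\omega\ge\min\{Q,\gamma_T\}$, then tuning (b) with $\bar d=d_T$ gives*
$$R'_T=O\big(\sqrt{\beta_T}(\sqrt{TQd_T}+Q)\big),\qquad R_T=O\big(\sqrt{\beta_T}(\sqrt{Td_T/Q}+1)\big).$$

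If $\omega\ge\gamma_T$, this holds because $M\gamma_T\le Q$. If $\omega=Q$, then $M=1$, and the inequality $\log(1+x)\le x/\sqrt{1+x}$ with Cauchy–Schwarz gives $2\gamma_T\le\sqrt{TQd_T}/\sigma$. For kernels with polylogarithmic information gain, windows of polylogarithmic size are therefore enough.

Finally, the original objective (2) can also reach the sequential leading term if $\alpha_t$ is changed:

**Proposition 4.** *Let $z_t$ maximize $\mu_{t-1}+\sqrt{\beta_{t-1}}\,s_{t-1}$, and set $\alpha_t=8\beta_{t-1}q(\sigma^2+\omega s_{t-1}^2(z_t))$. Suppose each $X_t$ scores at least as high in (2) as $(z_t,\dots,z_t)$. Then, with probability at least $1-\delta$, for all $T$,*
$$R'_T\le\sqrt{\beta_T}\,\big(8\sigma\sqrt{TQ\gamma_T}+(32+12\sigma)Q\gamma_T\big).$$

The proof (Appendix D) treats the few highly informative batches separately, an idea also used by Chan et al. (2021) and Takeno & Iwazaki (2026). Unlike in Theorem 1, the additive term here does not decrease with $B$.

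## 4. Lower Bounds and Discussion

This section shows that each term of Theorem 1(a) is needed, and then compares the theorem with earlier guarantees.

Say that an objective has *order $B$* if the following holds whenever the posterior covariance is diagonal. Suppose slot $i$ holds $x$, and $z$ has the same posterior mean as $x$, has larger variance, and occurs in no window containing $i$. Then changing slot $i$ to $z$ strictly increases the objective. Both (2) and (4) have order $B$ for all positive weights (Appendix E).

An algorithm has order $B$ if each of its batches is optimal under single-slot changes for some objective of order $B$. That objective may depend on the history.

**Theorem 2.** *Fix $T,N,B,q,\sigma$, and let $m\triangleq2(2B+1)qT$. There is a kernel on $m$ inputs with the following property. For every algorithm of order $B$ and every $\delta\le m^{-16}$, with probability greater than $\delta$,*
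$$R'_T\ge QR_T\ge\tfrac13TQ\sqrt{\log(1/\delta)}\ge\frac{\sqrt{\beta_T}}{19}\cdot\frac{N\gamma_T}{(B+1)L}.$$
*Moreover, $\mathbb E[R_T]\ge cT/\sqrt{\log m}$ for a universal constant $c>0$.*

The proof (Appendix E) shows that distant agents crowd onto the same few unexplored inputs. On this instance, with $\bar\gamma_T=\gamma_T$, the first two terms of Theorem 1(a) amount to only a fraction $O(1/T+\sigma\sqrt{L/M})$ of this regret. For large $T$ and $M$, the loss is thus due to the Markov order. In particular, no choice of $\alpha_t$ allows DB-GP-UCB to avoid it.

The other two terms are needed by every batch algorithm. This follows from a Bayesian version of the standard hypercube construction for linear bandits (see Lattimore & Szepesvári, 2020):

**Proposition 5.** *Let $\mathcal D=\{-1,1\}^m$ and $k_{xx'}=v\,x^\top x'/m$, and consider any algorithm. If $v=1$, then $\mathbb E[R'_T]\ge Q\sqrt{2m/\pi}$. If $v=\sigma^2m/(6TQ)\le1$, then $\mathbb E[R'_T]\ge\sigma m\sqrt{TQ}/7$.*

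The proof is in Appendix F. Here $d_T\le m$, and $\gamma_T\le m/12$ in the second case. Also, $\beta_T=O(m)$ whenever $\log(T/\delta)=O(m)$. So the terms $Q\sqrt{\beta_T}$ and $\sigma\sqrt{\beta_TTQd_T}$, as well as $\sigma\sqrt{\beta_TTQ\gamma_T}$, are attained up to universal constants.

Corollary 1 reduces the additive term of Takeno & Iwazaki (2026) to the cost of one batch. Relative to Vakili et al. (2023), it replaces $\gamma_T$ by $d_T$ and dispenses with elimination. These comparisons concern the form of the bounds, since we assume a GP prior, as Daxberger & Low do. For sequential linear bandits, a leading term depending on the dimension is known through elimination (Lattimore & Szepesvári, 2020). Corollary 1 obtains its analogue for every kernel and batch size with a UCB rule.

The results have limitations:

- Our tunings need an upper bound on $\gamma_t$ or $d_T$, and tuning (b) needs the horizon.
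- The last term of Theorem 1(b) exceeds the lower bound by a factor of order $L$.
- Theorem 2 concerns algorithms of order $B$. It does not cover, for example, agents with independently randomized payoffs.
- We do not improve kernel-specific sequential rates that exploit the shape of smooth sample paths near their maximizer (Iwazaki, 2025).

## 5. Conclusion

This paper has shown that the cost of a Markov approximation in batch BO can be made additive. Averaging replicated windows removes the factors $e^{2C}$ and $\sqrt N$ and the error $\bar\nu_T$ from the guarantee for DB-GP-UCB, while keeping its constraint graph. It also makes polynomial-time local search sufficient and allows the effective dimension to replace the information gain in the leading term. The remaining price, $\sqrt{\beta_T}N\gamma_T/((B+1)L)$, is tight for algorithms of order $B$. Whether one tuning can combine this exact price with the leading term of Theorem 1(b) remains open.

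## A. Proof of Proposition 1

Since $\mathcal D$ is finite, we can write $f(x)=\phi_x^\top\theta$ with $\theta\sim\mathcal N(0,I)$. Let $P_t$ be the posterior precision of $\theta$ after $t$ iterations, so that $s_t^2(x)=\phi_x^\top P_t^{-1}\phi_x$. For the batch of iteration $t$, put
$$A\triangleq\sum_{i=1}^Q\phi_{x_i}\phi_{x_i}^\top,\qquad A_n\triangleq\sum_{i\in W_n}\phi_{x_i}\phi_{x_i}^\top,\qquad P_{tn}\triangleq P_{t-1}+\kappa^{-1}A_n .$$
A slot lies in at most $B+1$ windows, so $\sum_nA_n\preceq(B+1)A$. Therefore, any probability weights $p_n\le2/N$ satisfy
$$\sum_np_nP_{tn}\preceq P_{t-1}+\frac{2(B+1)}{N\kappa}A=P_{t-1}+\sigma^{-2}A=P_t. \tag{6}$$
Take $p_n=1/N$. As the log-determinant is concave and increasing,
$$2\check{\mathbb I}_t=\frac1N\sum_n\log|P_{tn}|-\log|P_{t-1}|\le\log|P_t|-\log|P_{t-1}|=2\mathbb I_t.\qquad\square$$

## B. Proofs of Propositions 2 and 3

Fix $t$ and abbreviate $\mu=\mu_{t-1}$ and $\lambda=\lambda_t$. For a multiset $S$ of inputs, let
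$$P_S\triangleq P_{t-1}+\kappa^{-1}\sum_{x\in S}\phi_x\phi_x^\top,\qquad J(S)\triangleq\log|P_S|-\log|P_{t-1}|.$$
The gain in $J$ from adding $z$ is $g(z\mid S)=\log(1+\kappa^{-1}\phi_z^\top P_S^{-1}\phi_z)$. It is nonnegative and nonincreasing in $S$.

Let $S_n$ be the inputs of a batch $X$ in $W_n$, and let $S_n^{-i}$ omit slot $i$. Changing slot $i\in W_n$ to $z$ changes $J(S_n)$ by
$$g(z\mid S_n^{-i})-g(x_i\mid S_n^{-i})\ge g(z\mid S_n)-g(x_i\mid S_n^{-i}).$$
Building up $S_n$ one input at a time shows that $\sum_{i\in W_n}g(x_i\mid S_n^{-i})\le J(S_n)$. Hence, for any comparison batch $Z=(z_1,\dots,z_Q)$,
$$G_t(X)\ge\sum_i\big(\mu(z_i)-\mu(x_i)\big)+\frac\lambda{2N}\sum_n\sum_{i\in W_n}g(z_i\mid S_n)-\lambda\check{\mathbb I}(X). \tag{7}$$

**Proposition 2.** Let $Z$ maximize $F_t$, let $S'_n$ be its inputs in $W_n$, and put $\Delta\triangleq F_t(Z)-F_t(X)$. Diminishing gains and monotonicity give
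$$\sum_{i\in W_n}g(z_i\mid S_n)\ge J(S_n\uplus S_n')-J(S_n)\ge J(S'_n)-J(S_n).$$
So (7) implies $\Delta\le G_t(X)+\lambda\check{\mathbb I}(X)$. If $X$ is not stable, then $\Delta\le2G_t(X)$ and $G_t(X)>Q\sigma^2/\lambda$.

A window consists of at most $\omega$ consecutive slots, so it contains at most one slot from each group. The gains of simultaneous moves within a group therefore add up, and a round increases $F_t$ by at least $G_t(X)/\omega$. It follows that each round multiplies $\Delta$ by at most $1-1/(2\omega)$. It also follows that a round can occur only when $\Delta>Q\sigma^2/(\lambda\omega)$.

Initially, $\Delta\le\lambda\check{\mathbb I}(Z)\le\lambda Q/(2\sigma^2)$ by Proposition 1. This gives the bound on the number of rounds. For each of the at most $Q(B+1)$ pairs of a slot and a window containing it, one Cholesky factorization and $|\mathcal D|$ triangular solves compute all the values $g(z\mid S_n^{-i})$. This gives the cost of a round. $\square$

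**Proposition 3.** We have $\sum_n|W_n|=\omega(N-B/2)\ge N\omega/2$. The weights $p_n\triangleq|W_n|/\sum_{n'}|W_{n'}|$ therefore satisfy $p_n\le2/N$.

If $\phi_z\ne0$, the function
$$h(P)\triangleq\frac1{\phi_z^\top P^{-1}\phi_z}=\min_{u:\,u^\top\phi_z=1}u^\top Pu$$
is concave and nondecreasing on positive definite matrices. The scalar function $\log(1+1/(\kappa h))$ is convex and decreasing in $h>0$. Their composition is thus convex and nonincreasing in $P$. By Jensen's inequality and (6),
$$\sum_np_n\,g(z\mid S_n)\ge\log\big(1+s_t^2(z)/\kappa\big).$$
This is trivial if $\phi_z=0$. Now take $Z=(z,\dots,z)$ in (7). Its middle term is at least $(\lambda\omega/4)\log(1+s_t^2(z)/\kappa)$, and stability yields (5). $\square$

## C. Proof of Theorem 1

We work on the event (1). For part (b), replace $\beta_t$ by $\beta_T$ for all $t\le T$, which preserves (1). Both tunings then satisfy $\lambda_t\ge12M\sqrt{\beta_t}/L$.

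**Step 1: A confidence bound.** Put $\eta_t\triangleq\lambda_t/(4M)$. Then $\eta_tL\ge3\sqrt{\beta_t}$ and $\kappa/\eta_t=8\sigma^2/\lambda_t$. We claim that, for $s\in[0,1]$,
$$\eta_t\log(1+s^2/\kappa)\ge3\sqrt{\beta_t}\,s-26\beta_t\sigma^2/\lambda_t .$$
If $s^2\le\kappa$, the left side is at least
$$\frac{\eta_ts^2\log2}\kappa\ge3\sqrt{\beta_t}\,s-\frac{9\beta_t\kappa}{4\eta_t\log2},$$
and the claim follows from $18/\log2<26$. If $\kappa<s^2\le1$, it follows from
$$\log(1+s^2/\kappa)\ge\log(1+s\kappa^{-1/2})\ge sL,$$
where the last step uses concavity.

Since $\lambda_t\omega/4=Q\eta_t$, (5) now gives, for every $z$,
$$Q\big(\mu_{t-1}(z)+3\sqrt{\beta_t}\,s_t(z)\big)\le\sum_i\mu_{t-1}(x_{ti})+c_t,\qquad c_t\triangleq2\lambda_t\check{\mathbb I}_t+\frac{27Q\beta_t\sigma^2}{\lambda_t}. \tag{8}$$

**Step 2: Contraction.** Define
$$\rho_t\triangleq\sum_ir_{x_{ti}},\qquad a_t\triangleq Q\max_z\big(\sqrt{\beta_t}\,s_t(z)-r_z/2\big).$$
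Considering $z=x^*$ shows that $a_t\ge0$, and clearly $a_t\le Q\sqrt{\beta_t}$. By (1), every $x$ satisfies $|f(x)-\mu_{t-1}(x)|\le r_x/2+a_{t-1}/Q$. Consequently,
$$\sum_i\mu_{t-1}(x_{ti})-Q\mu_{t-1}(z)\le\tfrac32Qr_z-\tfrac12\rho_t+2a_{t-1}. \tag{9}$$
Substituting (9) into (8) and maximizing over $z$ gives
$$3a_t+\tfrac12\rho_t\le2a_{t-1}+c_t .$$
Summing over $t$,
$$\tfrac12R'_T+\sum_{t=1}^Ta_t\le\Phi,\qquad\Phi\triangleq2a_0+\sum_{t=1}^Tc_t. \tag{10}$$

**Step 3: Part (a).** The weights $\lambda_t$ are nondecreasing. By (10) and Proposition 1,
$$R'_T\le4Q\sqrt{\beta_T}+4\lambda_T\gamma_T+54Q\sigma^2\sum_{t=1}^T\frac{\beta_t}{\lambda_t}.$$
The second term is at most $\sqrt{\beta_T}(48M\gamma_T/L+20\sigma\sqrt{TQ\bar\gamma_T})$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, the third is at most $21.6\,\sigma\sqrt{\beta_TTQ\bar\gamma_T}$. This proves (a).

For the remaining steps, write
$$\beta\triangleq\beta_T,\qquad\ell\triangleq2\sigma\sqrt{\beta Q/\bar d},\qquad V\triangleq\sigma\sqrt{TQ\bar d}.$$
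Then $\lambda_t=20M\sqrt\beta+\ell\sqrt{j_t}$. Put $b_t\triangleq2a_{t-1}+c_t$. By (10),
$$R'_T\le2\Phi,\qquad\sum_{t=1}^Tb_t\le3\Phi. \tag{11}$$

**Step 4: Variances after a settled iteration.** Let $t$ be settled, fix $z$, and put $g\triangleq\log(1+s_t^2(z)/\kappa)$. By (5) and (9),
$$\frac{\lambda_t\omega}4\,g\le\tfrac32Qr_z+2a_{t-1}+2\lambda_t\check{\mathbb I}_t+\frac{Q\sigma^2}{\lambda_t}\le\tfrac32Qr_z+b_t. \tag{12}$$
We first show that $g\le5/4$. If $\kappa\ge1$, then $g\le\log2$. Otherwise, $\sigma^2<M/2$ and $\check{\mathbb I}_t\le\omega/40$. We also have $r_z\le2\sqrt\beta$ by (1) at $t=0$, and $\lambda_t\omega/4\ge5Q\sqrt\beta$. The first inequality in (12) then gives
$$g\le1+\frac{8\check{\mathbb I}_t}\omega+\frac{4M\sigma^2}{\lambda_t^2}\le1+\frac15+\frac1{200}.$$

On $[0,5/4]$ we have $e^g-1\le2g$. Thus $s_t^2(z)\le2\kappa g=4\sigma^2\omega g/Q$, and (12) yields
$$\frac{s_t^2(z)}{\sigma^2}\le\frac{24r_z+16b_t/Q}{\lambda_t}. \tag{13}$$

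**Step 5: The information still to be gained.** For $x\ge0$ and $u\ge1$, two applications of $\log y\le y-1$ give
$$\log(1+x)\le\frac x{1+x}\big(1+\log(1+x)\big)\le\frac x{1+x}\log u+\frac xu .$$
Let $\Sigma$ be a prior or posterior covariance matrix of at most $TQ$ inputs. Conditioning and deleting inputs cannot increase the ordered eigenvalues, so $\operatorname{tr}(\Sigma(\Sigma+\sigma^2I)^{-1})\le\bar d$. Summing over the eigenvalues of $\sigma^{-2}\Sigma$,
$$\log|I+\sigma^{-2}\Sigma|\le\bar d\log u+\frac{\operatorname{tr}\Sigma}{\sigma^2u}. \tag{14}$$

Let $t<T$ be the $j$-th settled iteration, so that $j_t=j$. Apply (14) with $u=e^6T/j$ to the posterior covariance, after iteration $t$, of all the inputs in batches $t+1,\dots,T$. Its log-determinant term equals $2\sum_{t'>t}\mathbb I_{t'}$. Bounding its trace by (13),
$$2\sum_{t'=t+1}^T\mathbb I_{t'}\le\bar d\,\Big(6+\log\frac Tj\Big)+\frac{j\,(24R'_T+16Tb_t)}{e^6T\lambda_t}. \tag{15}$$

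**Step 6: Part (b).** Summation by parts gives
$$2\sum_{t=1}^T\lambda_t\mathbb I_t\le2\lambda_1\gamma_T+\sum_{t<T}(\lambda_{t+1}-\lambda_t)\cdot2\sum_{t'=t+1}^T\mathbb I_{t'} .$$
The increments vanish except at settled iterations. At the $j$-th of these, $\lambda_{t+1}-\lambda_t\le\ell/(2\sqrt j)$ and $\lambda_t\ge\ell\sqrt j$. The first term of (15) therefore contributes at most
$$\ell\bar d\int_0^T\frac{6+\log(T/x)}{2\sqrt x}\,dx=8\ell\bar d\sqrt T=16\sqrt\beta\,V .$$
By (11), the second contributes at most
$$e^{-6}\Big(12R'_T+8\sum_tb_t\Big)\le48e^{-6}\Phi\le\Phi/8 .$$

Next, $2\lambda_1\gamma_T=40\sqrt\beta M\gamma_T+2\ell\gamma_T$. Put $y\triangleq Q/(\sigma^2\bar d)$. Applying (14) to the prior with $u=T\max\{1,y\}$ gives
$$2\gamma_T\le\bar d\,\big(1+\log T+\log\max\{1,y\}\big).$$
Now use $\sigma\sqrt{Q\bar d}=Q/\sqrt y$, $1+\log T\le1.25\sqrt T$, and $\log y\le0.75\sqrt y$. These give $2\ell\gamma_T\le\sqrt\beta(2.5V+1.5Q)$.

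It remains to sum the terms $27Q\beta\sigma^2/\lambda_t$ in $c_t$. The settled iterations contribute at most $54Q\beta\sigma^2\sqrt T/\ell=27\sqrt\beta\,V$. In any other iteration, $\sigma^2<M/2$ and $\omega<40\check{\mathbb I}_t$, so
$$\frac{27Q\beta\sigma^2}{\lambda_t}\le\frac{27}{40}\sqrt\beta\,M\omega\le27\sqrt\beta\,M\check{\mathbb I}_t .$$
These iterations contribute at most $27\sqrt\beta M\gamma_T$ in total.

Collecting all terms, and using $\check{\mathbb I}_t\le\mathbb I_t$ and $a_0\le Q\sqrt\beta$,
$$\tfrac78\Phi\le\sqrt\beta\,\big(45.5V+3.5Q+67M\gamma_T\big).$$
Part (b) follows from $R'_T\le2\Phi$. $\square$

## D. Proof of Proposition 4

Work on (1) and fix $t$. Write $\beta=\beta_{t-1}$, $s=s_{t-1}(z_t)$, and $U=\mu_{t-1}(z_t)+\sqrt\beta s$. For the constant batch $(z_t,\dots,z_t)$,
$$2\mathbb I_{tn}=\log\frac{\sigma^2+|W_n|s^2}{\sigma^2+(|W_n|-q)s^2}\ge\frac{qs^2}{\sigma^2+\omega s^2}.$$
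So its score in (2) is at least $Q(U+\sqrt\beta s)$.

For the chosen batch, put
$$H\triangleq\sum_n\sqrt{\alpha_t\mathbb I_{tn}},\qquad E\triangleq QU-\sum_i\mu_{t-1}(x_{ti}),\qquad\tilde{\mathbb I}_t\triangleq\sum_n\mathbb I_{tn}.$$
The assumption on its score gives $H\ge E+Q\sqrt\beta s$. The definition of $U$ gives $E\ge\sqrt\beta\sum_is_{t-1}(x_{ti})$. By (1), the total regret of the batch is therefore at most $2E\le2H$.

Cauchy–Schwarz, together with $s\le1$ and $Q\sqrt\beta s\le H$, yields
$$H^2\le8\beta Q(\sigma^2+\omega s^2)\tilde{\mathbb I}_t\le8\beta Q\sigma^2\tilde{\mathbb I}_t+8\sqrt\beta\,\omega\tilde{\mathbb I}_tH .$$
Hence
$$H\le\sigma\sqrt{8\beta Q\tilde{\mathbb I}_t}+8\sqrt\beta\,\omega\tilde{\mathbb I}_t. \tag{16}$$

Split the blocks into $\lceil M\rceil\le2M$ consecutive runs of at most $B+1$ blocks. Each $\mathbb I_{tn}$ conditions on at least the later blocks of its run. By diminishing gains and the chain rule, each run contributes at most $\mathbb I_t$. Thus $\tilde{\mathbb I}_t\le2M\mathbb I_t$.

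If $\mathbb I_t>1/2$, this implies $\tilde{\mathbb I}_t^{1/2}\le2\sqrt M\,\mathbb I_t$. If $\mathbb I_t\le1/2$, then
$$2\tilde{\mathbb I}_t\le\sigma^{-2}\operatorname{tr}\Sigma_{\{1,\dots,Q\}}\le e^{2\mathbb I_t}-1\le4\mathbb I_t .$$
Therefore,
$$\sum_{t\le T}\tilde{\mathbb I}_t^{1/2}\le\sqrt{2T\gamma_T}+2\sqrt M\gamma_T,\qquad\sum_{t\le T}\omega\tilde{\mathbb I}_t\le2Q\gamma_T .$$
Summing twice the right side of (16), and using $M\le Q$, proves the claim. $\square$

## E. Proof of Theorem 2

**Objectives (2) and (4) have order $B$.** Let the posterior be diagonal with variances $v_a$, and change slot $i$ from $x$ to $z$ as in the definition. The sum of the means is unchanged.

In (4), the log-determinant of each window containing $i$ loses at most $\log(1+v_x/\kappa)$. It gains $\log(1+v_z/\kappa)$, which is strictly larger.

For (2), let $c_a$ count the copies of $a$ in block $n$, and let $c'_a$ count those in the rest of $W_n$. Then
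$$2\mathbb I_{tn}=\sum_a\log\Big(1+\frac{c_av_a}{\sigma^2+c'_av_a}\Big).$$
For the block containing $i$, this loses at most $\log(1+v_x/\sigma^2)$ and gains $\log(1+v_z/\sigma^2)$. For any other affected block, $c'_x$ decreases and $c_z=0$, so $\mathbb I_{tn}$ does not decrease.

**The instance.** Let $f(1),\dots,f(m)$ be independent, with strictly decreasing variances in $[1/2,1]$. The posterior stays diagonal, and unevaluated inputs keep their prior means and variances. Put $w\triangleq(2B+1)q$, so that $m=2wT$ and $\omega\le w\le2\omega$.

We claim that, for $t\le T$, an algorithm of order $B$ evaluates only inputs in $\{1,\dots,wt\}$ during its first $t$ iterations. Assume this for $t-1$, and suppose that slot $i$ of batch $t$ holds some $x>wt$. At most $w-1$ other slots share a window with $i$. So some $z\in\{w(t-1)+1,\dots,wt\}$ occurs in none of them. Both $x$ and $z$ are unevaluated, and $z$ has the larger variance. Changing slot $i$ to $z$ therefore increases the objective, a contradiction.

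It follows that
$$R_T\ge T\Big(\max_{a>m/2}f(a)-\max_{a\le m/2}f(a)\Big)_+. \tag{17}$$

**The probability bound.** Let $y\triangleq\sqrt{\log(1/\delta)}\ge4\sqrt{\log m}>3$. By a union bound, $\max_{a\le m/2}f(a)\le\sqrt{2\log m}$ with probability at least $1/2$. Independently, $f(m)\ge y/\sqrt2$ with probability at least
$$\frac y{1+y^2}\cdot\frac{e^{-y^2/2}}{\sqrt{2\pi}}>2e^{-y^2}=2\delta .$$
When both events occur, (17) is at least $T(y/\sqrt2-\sqrt2y/4)\ge Ty/3$.

By concavity of the logarithm,
$$\gamma_T\le\frac m2\log\Big(1+\frac{TQ}{m\sigma^2}\Big)\le\frac m2\log(1+\kappa^{-1})\le mL\le4\omega TL .$$
Thus $M\gamma_T/L\le4TQ$. Also, $\beta_T\le2\log(m^4/\delta)\le2.5y^2$. The last inequality in the theorem's display follows because $12\sqrt{2.5}<19$.

**The expectation bound.** Let $Y_n$ and $Y'_n$ be independent maxima of $n$ independent standard Gaussians. For suitable constants $u_n$, the variable $\sqrt{2\log n}\,(Y_n-u_n)$ converges in distribution to a standard Gumbel variable (Leadbetter et al., 1983, Theorem 1.5.3). By Fatou's lemma,
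$$\liminf_{n\to\infty}\sqrt{\log n}\;\mathbb E(Y'_n-Y_n)_+>0 .$$
Each of these expectations is positive, so $\mathbb E(Y'_n-Y_n)_+\ge2c/\sqrt{\log(2n)}$ for all $n\ge1$ and a universal $c>0$. The expectation of the right side of (17) is continuous in the prior variances. Choosing them distinct and close enough to one gives $\mathbb E[R_T]\ge cT/\sqrt{\log m}$. $\square$

## F. Proof of Proposition 5

Write $f(x)=\sqrt{v/m}\,x^\top\theta$ with $\theta\sim\mathcal N(0,I_m)$. Then $\mathbb E f(x^*)=\sqrt{2vm/\pi}$. The first batch is independent of $f$, so its inputs have expected value zero. This proves the claim for $v=1$.

Now let $v=\sigma^2m/(6TQ)$, and let $\hat\theta_t$ be the posterior mean of $\theta$. For $t\le T$,
$$\mathbb E\|\hat\theta_t\|^2=\mathbb E\operatorname{tr}(I-P_t^{-1})\le\mathbb E\operatorname{tr}(P_t-I)\le\frac{TQv}{\sigma^2}=\frac m6 .$$
Hence $\mathbb Ef(x_{ti})=\mathbb E\mu_{t-1}(x_{ti})\le\sqrt{vm/6}$ for every slot, and
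$$\mathbb E[R'_T]\ge TQ\sqrt{vm}\,\Big(\sqrt{2/\pi}-1/\sqrt6\Big)\ge\frac{\sigma m\sqrt{TQ}}7.\qquad\square$$
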